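# Presenting Substitutes Valuations without Hierarchies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bing, Lehmann and Milgrom describe substitutes valuations with a hierarchy of items (S-presentations) or a hierarchy of units (H-presentations). We ask how much accuracy is lost without these hierarchies. On $n$ items, every S-valuation is within a factor $O(\log\log n)$ of a plain assignment valuation. This order is optimal, even if the approximation may be an H-valuation or may constrain its positions by an arbitrary matroid. For H-valuations, the worst-case distance from assignment valuations is $\Theta(\log n)$. In the other direction, some assignment valuations are a factor $\Omega(n^{1/6})$ away from every S-valuation.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** substitutes, laminar concave functions, assignment valuations, approximation

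## 1. BACKGROUND

Let $\Omega$ be a set of $n\ge2$ items. A valuation is a monotone real function on its subsets that vanishes on $\emptyset$. A hierarchy is a family of sets any two of which are nested or disjoint. In [3], Bing, Lehmann and Milgrom gave two languages that produce only substitutes valuations. An *S-valuation* has the form $\sum_h f_h(|A\cap h|)$, where $h$ ranges over a hierarchy of items and each $f_h$ is concave, nondecreasing and zero at zero. An *H-valuation* gives the value of the best assignment of a bundle to units, under head-count limits on a hierarchy of units. Without nested limits one gets the assignment valuations (OXS in [8]), which we call *flat*.

It is announced in [3] that neither language contains the other. We ask what an agent loses when she must use the wrong one, or must do without hierarchies. As in [5], $u$ *approximates $v$ within* $c$ if $u\le v\le cu$ on all bundles. We prove the following worst-case factors.

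| True valuation | Language used | Factor | Theorems |
|---|---|---|---|
| S | flat, or H | $\Theta(\log\log n)$ | 1, 2 |
| H | flat | $\Theta(\log n)$ | 3, 4 |
| flat, or H | S | $\Omega(n^{1/6})$ | 5 |

The first line is the main result. The upper bounds assert existence, with no claim on running time. We do not know whether the exponent $1/6$ is optimal.

Nothing comparable holds for all substitutes: Balcan and Harvey [2] showed that short descriptions must lose a polynomial factor on some matroid rank functions. Dobzinski, Feige, Feldman and Paes Leme [5] studied how well substitutes approximate other valuations. Between the classes considered here, the earlier separations we know of concern exact representation. Bilmes and Bai [4] gave a six-item laminar matroid whose rank is not a sum of concave functions of additive ones. Garg, Husić and Végh [6] answered a question of Frank with a fixed substitutes valuation that is not a *Rado valuation*, i.e., an assignment valuation with a matroid constraint on the positions; see also [7]. Theorem 2 shows that Rado valuations miss even S-valuations by an unbounded factor, and Theorem 1 determines its order.

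All these classes are closed under scaling, so it suffices to bound $u/v$ above and below. Our lower bounds extend to all large $n$ by adding worthless items. We write $\log$ for $\log_2$.

## 2. FLATTENING

Suppose a hospital replaces its nested quotas by a list of posts. Each building may draw on some of the hospital's posts, each wing on some of its building's posts, and so on. The quotas are then respected automatically, but two wings may compete for one post. This section bounds the resulting waste.

**Definition 1.** *An H-presentation is a rooted forest with an integer limit $b_g\ge0$ for each node $g$ and a value $a_{ig}\ge0$ for each item $i$ and node $g$. An allocation places each item at no more than one node, with at most $b_g$ items at or below each $g$. The value of $A$ is the largest total value of an allocation of items of $A$. The presentation is flat if the forest has no edges.*

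In [3] only leaves receive items. Hanging a new leaf under each node shows that this makes no difference. In a flat presentation, a node of limit $b$ amounts to $b$ *posts* of limit one. Each item needs only its $n$ best posts, so $n^2$ posts always suffice.

We use three standard facts.

1. By integrality of flows, fractional allocations are worth no more than integral ones. So multiplying the limits by at most $\lambda\ge1$ multiplies the valuation by at most $\lambda$.
2. The OR of valuations, which splits a bundle among them optimally, lies between their maximum and their sum. An OR of flat valuations is flat.
3. Let $r$ be a positive integer. If every $B'\subseteq B$ is adjacent to at least $|B'|/r$ posts, then by Hall's theorem $B$ can be assigned to adjacent posts with at most $r$ items per post.

A *load* is a nonnegative vector $y$ on the nodes whose total at or below each $g$ is at most $b_g$. Its overall total is $|y|$. Roots have depth 1.

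**Lemma 1.** *Consider a forest with at most $N$ nodes and positive limits. For each depth $j$, let $\lambda_j,\mu_j$ be positive integers such that $\mu_j$ divides all limits at depth at most $j$, and suppose*
$$\sum_j\varepsilon_j\le\frac12,\qquad\text{where }\ \varepsilon_j=\frac1{\lambda_j}+\sqrt{\frac{\ln 2N}{\lambda_j\mu_j}}.$$
*Then there are sets of posts $\Gamma(g)$ such that:*

*(a) $|\Gamma(g)|\le\lambda_jb_g$ for $g$ at depth $j$, and the set of a child is contained in that of its parent;*

*(b) $\bigl|\bigcup_{g:\,y_g>0}\Gamma(g)\bigr|\ge|y|/2$ for every load $y$.*

*Proof.* Give a node $g$ at depth $j$ a supply of $m_g=\lambda_jb_g$ tokens. The tokens of roots are the posts. Every other token will point to a token of the parent node, and so will lead to a post. Let $\Gamma(g)$ be the set of posts reached from $g$. Then (a) holds for any choice of pointers.

Given a load $y$, spread each $y_g$ evenly over the tokens of $g$, and let $W_p(y)$ be the amount that reaches post $p$. Put
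$$\Phi(y)=\sum_p\psi(W_p(y)),\qquad \psi(x)=1-\exp(-x).$$
The function $\Phi$ is concave and is at most the left side of (b). Let $\mathcal L_j$ be the polytope of loads supported at depth at most $j$. We choose the pointers depth by depth so that
$$\Phi(y)\ge(1-\varepsilon_1-\dots-\varepsilon_j)|y|\quad\text{on }\mathcal L_j.\tag{1}$$
For $j=1$ this follows from $W_p\le1/\lambda_1$ and $\psi(x)\ge x-x^2/2$.

For $j>1$, choose the pointers at depth $j$ independently and uniformly. Fix $y\in\mathcal L_j$, and obtain $y'\in\mathcal L_{j-1}$ by moving the load at depth $j$ to the parents. Then $\mathbb EW_p(y)=W_p(y')$. The squares of the amounts on the tokens at depth $j$ sum to
$$\sum_{g\text{ at depth }j} y_g^2/m_g\le|y|/\lambda_j.$$
This sum bounds $\sum_p\operatorname{Var}W_p(y)$. Since $\psi''\ge-1$ on $[0,\infty)$, we get $\mathbb E\Phi(y)\ge\Phi(y')-|y|/\lambda_j$.

Changing one pointer changes $\Phi(y)$ by at most the amount on its token. McDiarmid's inequality [10] says that a function of independent variables, with such bounds $c_s$, falls $t$ below its mean with probability at most $\exp(-2t^2/\sum c_s^2)$. Hence
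$$\Pr\bigl[\Phi(y)<\Phi(y')-\varepsilon_j|y|\bigr]\le(2N)^{-2|y|/\mu_j}.$$

By concavity, (1) need only be checked at the vertices of $\mathcal L_j$. The constraints form a hierarchy, so they are totally unimodular, and the coordinates of a vertex are multiples of $\mu_j$. Thus at most $N^s$ vertices have $|y|=s\mu_j$. As $\sum_{s\ge1}N^s(2N)^{-2s}<1$, some choice of pointers gives (1). At the last depth, (1) implies (b). ∎

## 3. S-PRESENTATIONS

Under an S-presentation, a cardiologist contributes as a cardiologist, as a doctor and as an employee, all at once. Under a flat presentation she holds a single post. Her valuable posts should therefore be available roughly when many of her categories are understaffed, although there may be about $n$ such categories.

**Theorem 1.** *Every S-valuation is approximated within $O(\log\log n)$ by a flat valuation.*

Each $f_h$ is a nonnegative combination of the functions $\min(k,\cdot)$, $1\le k\le n$. So an S-valuation is a sum of *terms* $e$ of the form $w_e\min(k_e,|A\cap h_e|)$, with $w_e>0$ and nonempty sets $h_e$ from a hierarchy. Terms may be repeated.

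Let $\ell=\lfloor\log n\rfloor+1$, let $M$ be the least power of two that is at least $\ell^2$, and put
$$L=M^2,\qquad\Lambda=\log L=O(\log\log n).$$
Note that $L\ge16$ and $L\ge\ln4n$.

**Definition 2.** *An S-valuation, written as a sum of terms, is shallow if every $w_e$ is 1, every $k_e$ is a power of two, and each item lies in $h_e$ for at most $L$ terms $e$.*

**Lemma 2.** *If flat valuations approximate all shallow valuations within $\alpha$, they approximate all S-valuations within $O(\alpha)$.*

*Proof.* Round each $k_e$ down to a power of two, losing a factor of at most 2. Group the terms by $k_e$ and $\lfloor\log|h_e|\rfloor$. Within a group, no set contains two disjoint ones, so the group splits into chains on disjoint sets of items. Each item meets at most $\ell^2$ chains.

Take a chain $h_1\supseteq h_2\supseteq\cdots$ with weights $w_1,w_2,\dots$ and common $k$. Define
$$\varphi(t)=\min(k,|A\cap h_s|)\quad\text{for } w_1+\dots+w_{s-1}<t\le w_1+\dots+w_s,$$
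and $\varphi(t)=0$ beyond the total weight. The chain contributes $\int\varphi$. As $\varphi$ is nonincreasing, $\sum_{m\in\mathbb Z}2^m\varphi(2^m)$ lies between $\int\varphi$ and $2\int\varphi$. Dropping the indices $m<\lfloor\log w_1\rfloor$ loses at most half of this sum, and each remaining nonzero summand is a term. At a constant cost, we may thus assume that the weights of $v$ are powers of two, and that each item lies in at most $\ell^2$ terms of any one weight.

Let $v_b$ be the sum of the terms with weight in $[M^b,M^{b+1})$. Then $v_b/M^b$ is shallow, once integer weights are written as repetitions. The OR of the $v_b$ is at most $v$. It remains to show that it is at least $v/4$, for we can then replace each $v_b$ by its flat approximation.

Fix $A$, and let each term $e$ pay $w_e$ to each of $\min(k_e,|A\cap h_e|)$ items of $A\cap h_e$. What an item receives from $v_b$ is zero or lies in $[M^b,M^{b+2}]$. If $b^*$ is the largest index that pays it, all indices $b\le b^*-3$ together pay it at most $M^{b^*}$. So one index accounts for at least a quarter of its income. Give the item to that $v_b$. Each $v_b$ values the set it receives at no less than what it paid to that set. ∎

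Now let $v$ be shallow. Arrange its terms in a forest, with larger sets above their subsets and equal sets in a fixed order. The terms containing item $i$ form a path $P_i$ descending from a root.

Given a bundle $A$, call $e$ *crowded* if $|A\cap h_e|>k_e$. For $i\in A$, let $z_i$ count the uncrowded terms of $P_i$. Fix an order on the items, and let $U_i$ be the set of $e\in P_i$ such that $i$ is among the first $k_e$ items of $A\cap h_e$. Each $e$ belongs to at most $k_e$ of the sets $U_i$, and
$$v(A)=\sum_{e\text{ crowded}}k_e+\sum_{i\in A}z_i=\sum_{i\in A}|U_i|.\tag{2}$$
The *scales* are the $\Lambda$ numbers $\theta=1,2,4,\dots,L/2$. A post of scale $\theta$ will be worth $\theta$ or nothing. Small and large $k_e$ need different constructions.

**Lemma 3.** *If $v$ is shallow and all $k_e<L^3$, there is a flat $u\le3v$ such that, for every $A$,*
$$u(A)\ge\frac1{18\Lambda}\sum_{i\in A:\,|U_i|\ge9\Lambda}|U_i|.$$

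*Proof.* A *$k$-term* is a term with $k_e=k$. There are $3\Lambda$ possible values of $k$. For each scale $\theta$ and each $k$-term $e$, of depth $d$ in the forest of $k$-terms, create a node $(\theta,e)$ with limit
$$b_{\theta,e}=\Bigl\lfloor\frac{dk}{\theta\Lambda}\Bigr\rfloor-\Bigl\lfloor\frac{(d-1)k}{\theta\Lambda}\Bigr\rfloor.$$
Along $\sigma$ consecutive $k$-terms these limits sum to within 1 of $\sigma k/(\theta\Lambda)$. Item $i$ is worth $\theta$ at $(\theta,e)$ if $e\in P_i$ and at least $2\theta$ of the $k$-terms of $P_i$ lie strictly below $e$. Otherwise it is worth 0 there.

*Upper bound.* Take an allocation of $A$ with no worthless placements. Items placed at a scale $\theta\le z_i$ contribute at most $\sum z_i$. Suppose $i$ is placed at $(\theta,e)$ with $\theta>z_i$, where $e$ is a $k$-term. The uncrowded $k$-terms of $P_i$ are its lowest ones, and there are fewer than $\theta$ of them. So $e$ and the next $\theta$ $k$-terms of $P_i$ are crowded.

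Use the long-path decomposition of the forest of crowded $k$-terms: split it into paths by joining each non-leaf to one child of greatest height. Then $e$ lies on a path with more than $\theta$ terms. A path with $\sigma$ terms therefore accounts for a value of at most
$$\sum_{\theta<\sigma}\theta\Bigl(\frac{\sigma k}{\theta\Lambda}+1\Bigr)\le\sigma k+2\sigma\le3\sigma k.$$
Summing over the paths and over $k$, (2) gives $u(A)\le3v(A)$.

*Lower bound.* If $|U_i|\ge9\Lambda$, take the scale with $9\theta\Lambda\le|U_i|<18\theta\Lambda$. The $k$-terms in $U_i$ are the lowest $k$-terms of $P_i$; let $\sigma_k$ be their number. Send a fraction $b_{\theta,e}/k_e$ of $i$ to every $(\theta,e)$ with $e\in U_i$ at which $i$ is worth $\theta$. These fractions total at least
$$\sum_k\Bigl(\frac{\sigma_k-2\theta}{\theta\Lambda}-\frac1k\Bigr)\ge9-6-2=1.$$
Scale them down to total 1. At most $k_e$ items use $(\theta,e)$, so this is a fractional allocation. In it, $i$ earns $\theta>|U_i|/(18\Lambda)$. ∎

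For large $k_e$ there may be about $\log n$ values of $k$, and treating them separately costs too much. We tie each post to whole sequences of terms instead.

**Lemma 4.** *If $v$ is shallow and all $k_e\ge L^3$, there is a flat $u\le64v$ such that, for every $A$,*
$$u(A)\ge\frac1{2048\Lambda}\sum_{i\in A:\,|U_i|\ge32\Lambda}|U_i|.$$

*Proof.* Assume $v\ne0$. We build the posts of each scale $\theta$ separately.

*Step 1: an oversupply of posts.* Form a forest whose nodes are the sequences of terms $T=(e_1,\dots,e_j)$, $1\le j\le\theta$, each term strictly below the previous one. The parent of a sequence is obtained by deleting its last term. Let $N$ be the number of nodes. Choose an integer $\mu\ge\ln2N$, put $Q=\mu\Lambda(8\theta)^\theta$, and give $T$ the limit
$$b_T=Q\rho_jk_{e_j},\qquad\text{where }\ \rho_j=\frac{j!}{\Lambda(8\theta)^j}.$$
All limits are multiples of $\mu$. Lemma 1 applies with $\mu_j=\mu$ and $\lambda_j=16\cdot4^j$, because $\sum\varepsilon_j\le1/48+1/4$.

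Make item $i$ adjacent to the posts of $\Gamma(T)$ for every $T\subseteq P_i$ of length exactly $\theta$. Write $\Gamma(B)$ for the set of posts adjacent to some item of $B$.

*Step 2: sets with few neighbors.* For a set $Y$ of terms, put $k(Y)=\sum_{e\in Y}k_e$, and let $I(Y)$ be the set of items with $|P_i\setminus Y|<\theta$. We claim that
$$|\Gamma(I(Y))|\le\frac{32\,Q\,k(Y)}{\theta\Lambda}.\tag{3}$$
Let $i\in I(Y)$ and let $T\subseteq P_i$ have length $\theta$. Then $T$ has a shortest prefix $T'$ ending in some $e\in Y$, and $\Gamma(T)\subseteq\Gamma(T')$. The earlier terms of $T'$ are ancestors of $e$ outside $Y$, of which there are fewer than $\theta$. So at most $\theta^{j-1}/(j-1)!$ such prefixes have length $j$ and end in a given $e$. By Lemma 1(a), those ending in $e$ cover at most
$$\sum_{j\ge1}\frac{\theta^{j-1}}{(j-1)!}\,16\cdot4^j\,Q\rho_jk_e=\frac{16Qk_e}{\theta\Lambda}\sum_{j\ge1}\frac j{2^j}=\frac{32Qk_e}{\theta\Lambda}$$
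posts. This proves (3).

*Step 3: sets with many neighbors.* Call a set $B$ of items *thin* if there are sets $V_i\subseteq P_i$, $i\in B$, each of size at least $16\theta\Lambda$, such that each $e$ lies in at most $k_e/L^2$ of them. We claim that a thin set satisfies
$$|\Gamma(B)|\ge QL^2|B|/2.\tag{4}$$
Starting from the top, cut $\theta$ consecutive blocks out of $V_i$. The first has $8\theta\Lambda$ terms, and the $j$-th has $\lceil8\theta/j\rceil$ terms for $j\ge2$. They fit, since
$$8\theta\Lambda+8\theta\ln\theta+\theta\le16\theta\Lambda.$$
Choose one term from each block, independently and uniformly, to get a sequence $T_i$. A given sequence of length $j$ is a prefix of $T_i$ with probability at most
$$\frac1{8\theta\Lambda}\prod_{s=2}^j\frac s{8\theta}=\rho_j,$$
and with probability zero unless its last term is in $V_i$. Therefore $y_T=QL^2\sum_{i\in B}\Pr[T_i=T]$ is a load of total $QL^2|B|$. Lemma 1(b) gives (4).

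*Step 4: sampling.* As in the sampling of coverage functions [1], keep each post independently with probability $1/Q$. We use the Chernoff bounds for a binomial variable $X$: $\Pr[X\ge2m]\le\exp(-m/3)$ if $\mathbb EX\le m$, and $\Pr[X\le m/2]\le\exp(-m/8)$ if $\mathbb EX\ge m$.

We have $32k(Y)/(\theta\Lambda)\ge32L|Y|$. By (3) and (4), the following hold with the stated failure probabilities.

(i) $I(Y)$ has at most $64k(Y)/(\theta\Lambda)$ kept neighbors. This fails with probability at most $\exp(-10L|Y|)\le(4nL)^{-|Y|}$.

(ii) A thin $B$ has at least $L^2|B|/4$ kept neighbors. This fails with probability at most $\exp(-L^2|B|/16)\le(4n)^{-|B|}$.

Neither can fail for the empty set, and there are at most $nL$ terms. The failure probabilities thus sum to at most $2\sum_{s\ge1}4^{-s}<1$. Fix an outcome in which (i) and (ii) always hold. Let $u$ consist of the kept posts of all scales, a post of scale $\theta$ being worth $\theta$ to the adjacent items.

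*Step 5: upper bound.* Let $Y$ be the set of terms crowded by $A$. An item placed at a scale $\theta>z_i$ belongs to the set $I(Y)$ of that scale. By (i) and (2),
$$u(A)\le\sum_{i\in A}z_i+\sum_\theta\theta\,\frac{64k(Y)}{\theta\Lambda}\le64v(A).$$

*Step 6: lower bound.* Let $A_\theta=\{i\in A:32\theta\Lambda\le|U_i|<64\theta\Lambda\}$, and take any $B\subseteq A_\theta$. Select each item of $B$ independently with probability $1/(4L^2)$. Call $e$ *overused* if it lies in $U_i$ for more than $k_e/L^2$ selected items. Note that $k_e/L^2$ is an integer.

Given that $i$ is selected, Markov's inequality, applied to the other items, shows that each $e\in U_i$ is overused with probability at most $1/4$. So with probability at least $1/2$, at least half of $U_i$ is not overused. The selected items with this property form a thin set, with $V_i$ the part of $U_i$ that is not overused.

Hence $B$ contains a thin set of size at least $|B|/(8L^2)$, and by (ii) it has at least $|B|/32$ kept neighbors. By Hall's theorem, at least $|A_\theta|/32$ items of $A_\theta$ can be given distinct adjacent posts of scale $\theta$. So $u(A)\ge\sum_\theta\theta|A_\theta|/32$, which gives the stated bound. ∎

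*Proof of Theorem 1.* Let $v$ be as in Lemma 3 or Lemma 4, and let $u$ be the valuation obtained there. Let $u_0$ have one node of limit $k_e$ for each term $e$, worth 1 to the items of $h_e$. Then $u_0\le v$, and $u_0(A)$ is at least the number of $i\in A$ with $U_i\ne\emptyset$. By (2),
$$v\le32\Lambda u_0+2048\Lambda u.$$
So the OR of $u_0$ and $u$ lies between $v/(2080\Lambda)$ and $65v$. Any shallow valuation is the sum of one valuation of each kind, and the OR of the two approximations loses a further factor of at most 2. Lemma 2 completes the proof. ∎

One might hope that a hierarchy of units would remove the remaining loss. It does not, and neither does a more general constraint. A *Rado valuation* [6] is given by a matroid on a set of *seats* and a nonnegative value for each item at each seat. The value of $A$ is that of the best assignment of some of its items to distinct seats that form an independent set. Every H-valuation is of this kind: give each node $n$ seats, and call a set of seats independent if it respects the limits and has size at most $n$.

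**Theorem 2.** *There are S-valuations that no Rado valuation, and in particular no H-valuation, approximates within $o(\log\log n)$.*

*Proof.* Let $D$ be a large power of two. The items are the nodes of a complete binary tree with levels $0,\dots,D$, the root being at level 0. Let $v(A)$ count the nodes whose subtree meets $A$. This is an S-valuation, with one term $\min(1,|A\cap h|)$ for each subtree $h$. Suppose $u$ is a Rado valuation with $u\le v\le cu$. We may assume $c\le D$.

Fix a power of two $\theta\in[\sqrt D,D/2]$. Process the levels $d=\theta,3\theta,\dots,D-\theta$ in order. Let $F$ be the set of seats picked for this $\theta$ at earlier levels, so that $|F|\le2^{d-2\theta+1}$. Each item at level $d$ picks a seat outside the span of $F$ at which it is worth at least $\theta/(2c)$. Several items of the level may pick the same seat. An item with no such seat *fails*.

Few items fail. Form $A$ by taking one failed item of level $d$ below each node of level $d-\theta$ that has one. The paths up to these nodes are disjoint, so $v(A)\ge\theta|A|$. An assignment of $A$ uses at most $|F|$ seats in the span of $F$, and no item $i$ earns more than $u(\{i\})\le D+1$. Thus
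$$\frac{\theta|A|}c\le u(A)\le\frac{\theta|A|}{2c}+(D+1)|F|.$$
For large $D$, the failing fraction of level $d$ is therefore at most
$$\frac{|A|}{2^{d-\theta}}\le4D(D+1)2^{-\theta}\le\frac12.$$

Let $P$ be a uniformly random path from the root to a leaf. Let $m_\theta$ count its items that picked a seat for $\theta$. Then $\mathbb Em_\theta\ge D/(4\theta)$. These $m_\theta$ seats are independent, since each lies outside the span of the earlier ones.

Different values of $\theta$ use different levels, hence different items. Go through the values of $\theta$ in decreasing order, each time augmenting the current independent set from the seats picked on $P$ for $\theta$. This yields an assignment of $P$ in which, for every $\theta$, at least $m_\theta$ items earn at least $\theta/(2c)$. As these thresholds double, the assignment is worth at least $\sum_\theta m_\theta\theta/(4c)$. Consequently
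$$D+1=v(P)\ge\mathbb Eu(P)\ge\frac D{16c}\Bigl(\frac{\log D}2-1\Bigr),$$
and $c=\Omega(\log D)=\Omega(\log\log n)$. ∎

## 4. H-PRESENTATIONS

Nested quotas are harder to imitate. An employee under an S-presentation still contributes when some of her categories are full, whereas a single full wing or building shuts her out of a unit.

**Theorem 3.** *Every H-valuation is approximated within $O(\log n)$ by a flat valuation.*

*Proof.* Delete the nodes of limit 0 and their descendants. Cap the limits at $n$ and round them down to powers of two, losing a factor of at most 2. Call the resulting valuation $v$.

If a child's limit is at least its parent's, merge the child into the parent, keeping the larger value for each item. When no such child remains, insert worthless nodes, also above the roots, so that all nodes at depth $j$ have limit $2^{\ell-j}$, where $\ell=\lfloor\log n\rfloor+1$. This leaves $v$ unchanged.

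Next we bound the number of nodes. In the matroid of seats, let $B_i$ be a greedy basis for the values of item $i$. If $i$ occupies seat $s$, then $s$ is spanned by the seats of $B_i$ that are at least as good for $i$. The other occupied seats do not span $s$, so they fail to span one of those seats, and $i$ can move there. Hence only the at most $n^2$ seats of $\bigcup_iB_i$ are needed. Keeping their nodes and the ancestors of those leaves at most $N=n^2\ell$ nodes.

Apply Lemma 1 with $\mu_j=2^{\ell-j}$ and all $\lambda_j$ equal to $\lambda$. Since
$$\sum_j\varepsilon_j\le\frac\ell\lambda+4\sqrt{\frac{\ln2N}\lambda},$$
some $\lambda=O(\log n)$ suffices. Define a flat $u$ by letting $i$ be worth $\max\{a_{ig}:p\in\Gamma(g)\}$ at post $p$.

Given an allocation for $u$, move each item to a node attaining this maximum. By (a), at most $\lambda b_g$ items land at or below $g$, so $u\le\lambda v$. Conversely, take an allocation for $v$. Every subset of its items defines a load. By (b) and Hall's theorem, each item at a node $g$ can be sent to a post of $\Gamma(g)$, with at most two items per post. Keeping the better item at each post shows that $u\ge v/2$. ∎

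**Theorem 4.** *There are H-valuations, with all values $a_{ig}\in\{0,1\}$, that no flat valuation approximates within $o(\log n)$.*

*Proof.* Take a complete ternary tree of even height $D$. The items are its leaves, each worth 1 at its own leaf only. A node at height $l$ has limit $2^l$. We identify a node with its set of leaves.

Keep the root, and let each kept node independently keep two of its three children, chosen uniformly. A node at height $l$ is kept with probability $\pi_l=(2/3)^{D-l}$. The set $B$ of kept leaves has $v(B)=2^D$.

For a set $S$ of leaves, let $X_l(S)$ be $\pi_l$ times the number of nodes at height $l$ that meet $S$. We first show that
$$\Pr[B\cap S\ne\emptyset]\le\frac{56}{D^2}\sum_{l>D/2}X_l(S).\tag{5}$$
This is a variant of Lyons's bound for percolation on trees [9]. Siblings are dependent here, so we prove it directly.

Assume $S\ne\emptyset$. Let $f(h)$ be the probability that $B$ meets $S\cap h$, given that $h$ is kept. If $f$ takes the values $x,y,z$ at the children of $h$, then
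$$f(h)=\tfrac23(x+y+z)-\tfrac13(xy+yz+zx).$$
Put $F_l=\pi_l\sum f(h)$ and $R_l=\pi_l\sum f(h)^2$, summing over height $l$. The recursion and the bound $f(h)^2\le\frac49(x+y+z)^2$ give
$$R_l\le\tfrac23R_{l-1}+\tfrac83(F_{l-1}-F_l).$$
So $G_l=F_l+R_l/4$ satisfies $G_{l-1}\ge G_l+R_l/8$. Also $F_l^2/X_l\le R_l\le F_l$, the first inequality by Cauchy–Schwarz. Therefore
$$\frac1{G_l}-\frac1{G_{l-1}}\ge\frac{R_l/8}{\frac54F_l\cdot\frac{11}8F_l}\ge\frac1{14X_l}.$$
Summing gives $F_D\le G_D\le14/\sum_{l>D/2}X_l^{-1}$. The inequality between harmonic and arithmetic means now yields (5).

Suppose $u$ is flat and scaled so that $v\le u\le cv$. Let $a_{is}$ be the value of item $i$ at post $s$. For a node $h$ at height $l>D/2$, assignment duality provides numbers $p_i^h,q_s^h\ge0$ with
$$a_{is}\le p_i^h+q_s^h\ \ (i\in h),\qquad\sum_{i\in h}p_i^h+\sum_sq_s^h=u(h)\le c2^l.$$
Let $p_i$ be the sum of $p_i^h$ over these nodes containing $i$, and put $S_{s,t}=\{i:a_{is}-p_i>t\}$. Then
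$$u(B)\le\sum_{i\in B}p_i+\sum_s\int_0^\infty\mathbf 1[B\cap S_{s,t}\ne\emptyset]\,dt.$$
The first sum has expectation at most
$$(2/3)^D\sum_{l>D/2}3^{D-l}c2^l\le2c\,2^D(2/3)^{D/2}.$$
If $h$ meets $S_{s,t}$, then $q_s^h>t$. So for each $l>D/2$,
$$\sum_s\int_0^\infty X_l(S_{s,t})\,dt\le\pi_l3^{D-l}c2^l=c2^D.$$
By (5), the second sum has expectation at most $28c\,2^D/D$. Since $u(B)\ge2^D$, we obtain $1\le c\,\bigl(2(2/3)^{D/2}+28/D\bigr)$. Hence $c=\Omega(D)=\Omega(\log n)$. ∎

Theorems 1 and 2 settle the cost of translating S-presentations into H-presentations. The opposite translation can cost far more.

**Theorem 5.** *There are flat valuations that no S-valuation approximates within $o(n^{1/6})$.*

*Proof.* The items are the $n=t^6$ cells of a $t^3\times t^3$ grid, $t\ge2$. There is one post for each line (row or column), worth 1 to its cells. If $A$ meets $\nu(A)$ lines, then $\nu(A)/2\le v(A)\le\nu(A)$. Suppose $u$ is an S-valuation with $u\le v\le cu$. Order the cells so that every set of its hierarchy is an interval.

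We compare two random bundles. Put $q=t^{-2}$. Let $F$ be the subgrid on $t$ random rows and $t$ random columns. Let $J$ be a uniformly random cyclic interval of $t^4$ cells, and obtain $A$ by keeping each cell of $J$ independently with probability $q$. Each bundle contains a given cell with probability $t^2/n$.

Consider a term $\min(k,|\cdot\cap h|)$ and put $\beta=\min(t^2,q|h|)$. The interval $J$ meets $h$ with probability at most $(|h|+t^4)/n$, so
$$\mathbb E\min(k,|A\cap h|)\le\frac{t^2|h|}n\min\Bigl(1,\frac{2k}\beta\Bigr).$$
Let $X=|F\cap h|$. For $i\in h$ we have $\mathbb E[X\mid i\in F]\le1+\beta$. Since $\min(k,X)\ge\sum_{i\in F\cap h}k/(k+X)$, Jensen's inequality gives
$$\mathbb E\min(k,X)\ge\frac{t^2|h|}n\cdot\frac k{k+1+\beta}\ge\frac14\cdot\frac{t^2|h|}n\min\Bigl(1,\frac{2k}\beta\Bigr).$$
Summing over the terms with their weights, $\mathbb Eu(A)\le4\,\mathbb Eu(F)\le8t$.

A line with $d$ cells in $J$ meets $A$ with probability at least $\min(1,qd)/2$. Call it heavy if $d\ge t^2$. If there are at least $t^2$ heavy lines, then $\mathbb E[\nu(A)\mid J]\ge t^2/2$. Otherwise at most $t^4/4$ cells lie on two heavy lines. The other lines then contain at least $3t^4/4$ cells of $J$, and $\mathbb E[\nu(A)\mid J]\ge3t^2/8$. Thus $\mathbb Ev(A)\ge3t^2/16$, and $c\ge3t/128$. ∎
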